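# Cauchy Projections, Histogram Kernels and the Memory Needed for Linearization in Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear learning and hashing require a similarity to be expressed as an inner product of random features or as a collision probability. We study when such a representation can be computed from a stream of count updates. For the correlation of the raw counts, normal random projections suffice. We prove that after *any* nonlinear entrywise transformation of the counts (e.g., square root, logarithm or binarization), every streaming algorithm with bias $\epsilon$ needs $e^{\Omega(1/\sqrt\epsilon)}$ bits in high dimension, even without deletions. For the power $\alpha/2$, where $0<\alpha<2$, $\alpha$-stable projections attain this rate.

For additive homogeneous kernels on normalized histograms, we show that the optimal memory is the square of a one-dimensional extremal quantity, and that Cauchy projections attain it. This holds up to factors polynomial in $1/\epsilon$ and logarithmic in the total count, and a polylogarithmic change in the error. In particular, $O(\epsilon^{-3})$ Cauchy projections hash the chi-square ($\chi^2$) similarity with error $\epsilon$ on all nonnegative data, whereas the Hellinger kernel has rate $e^{\Theta(1/\sqrt\epsilon)}$.

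## 1 Introduction

Documents, images and network flows are often represented by count vectors $u,v\in\{0,1,2,\dots\}^D$. Two families of similarities are standard. The first applies a function $f$ with $f(0)=0$ to each count and then takes the correlation:

$$
\rho_f(u,v)=\frac{\sum_i\langle f(u_i),f(v_i)\rangle}{\sqrt{\sum_i\|f(u_i)\|^2\sum_i\|f(v_i)\|^2}}.\tag{1}
$$

Typical choices are $f(m)=\sqrt m$, $\log(1+m)$ and $\min(m,1)$. We allow $f$ to take values in a real Hilbert space.

The second family consists of the additive homogeneous kernels [6, 18]. For a real, continuous, positive definite (PD) function $\phi$ on $\mathbb R$, let

$$
K_\phi(u,v)=\sum_{i:\,u_iv_i>0}\sqrt{u_iv_i}\;\phi\!\left(\log\frac{u_i}{v_i}\right).\tag{2}
$$

By a *histogram kernel* we mean $K_\phi(\bar u,\bar v)$, where $\bar u=u/\sum_iu_i$, $\phi(0)=1$, and $\phi$ is Hölder continuous. The choice $\phi(z)=\operatorname{sech}(z/2)$ gives the $\chi^2$ similarity

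$$
\rho_{\chi^2}=\sum_i\frac{2\bar u_i\bar v_i}{\bar u_i+\bar v_i}.
$$

The choice $\phi=1$ gives the Hellinger kernel $\sum_i\sqrt{\bar u_i\bar v_i}$, which is also (1) with $f(m)=\sqrt m$.

To use these similarities in linear classifiers or hash tables, one must *linearize* them: each vector is mapped separately to random features whose inner products approximate the similarity. This paper asks how much memory that takes when the counts arrive as a stream of updates.

### 1.1 Stable Random Projections and Linearization

Stable random projections [8, 10] maintain

$$
x_j=\sum_iu_ir_{ij},\qquad y_j=\sum_iv_ir_{ij},\qquad j=1,\dots,k,
$$

where the $r_{ij}$ are i.i.d. with characteristic function $e^{-|t|^\alpha}$. For $\alpha=2$, the signs of $x_j$ and $y_j$ differ with probability $1/\pi$ times the angle between $u$ and $v$ [3, 4]. This solves the problem for $f(m)=m$, also in streams [17].

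Li, Samorodnitsky and Hopcroft [12] studied the signs for $\alpha<2$; see also [11]. They observed that for $\alpha=1$ (Cauchy projections) the probability of differing signs is close to a function of $\rho_{\chi^2}$. For binary data they proved an error below $0.0192$. This error is a bias, so more projections do not reduce it.

They also noted that applying a nonlinear feature map first and projecting afterwards, as in [9], is not possible in a stream. That objection concerns one algorithm. It leaves open whether a different streaming algorithm could produce the same inner products.

### 1.2 What Can and Cannot Be Linearized

Our results are as follows.

1. **Every nonlinear $f$ is hard** (Theorem 1). Unless $f$ is linear, random features or sim-hash bits for $\rho_f$ with bias $\epsilon$ require $e^{\Omega(1/\sqrt\epsilon)}$ bits.
2. **This rate is sharp** (Theorem 2). It is attained by $\alpha$-stable projections when $f(m)=m^{\alpha/2}$ and $0<\alpha<2$.
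3. **Cauchy projections are nearly optimal for every histogram kernel** (Theorem 3). Approximate the kernel by a PD kernel whose terms are at most $M\min(\bar u_i,\bar v_i)$ in absolute value. For the smallest such $M$, about $M^2$ Cauchy projections suffice, and about $M^2$ bits are necessary.
4. **The $\chi^2$ similarity can be hashed to any accuracy** (Theorem 4). An explicit function of $k$ Cauchy projections gives bits that differ with probability $\frac1\pi\cos^{-1}\rho_{\chi^2}+O(k^{-1/3})$. The case $k=1$ is the method of [12].

### 1.3 Data Stream Computations

An algorithm with $S$ bits and $p$ passes has at most $2^S$ states. It has free access to a random string $\omega$, shared by all data vectors. Its output $\Phi$ lies in a real Hilbert space and depends on $\omega$ and the final state. We write $\Phi(u)$, although the output may depend on the order of the updates.

A *link* is a function $F(\rho)=\sum_{d\ge0}F_d\rho^d$ with $\sum_d|F_d|<\infty$ and $F_1>0$. For a similarity $K$, the algorithm *linearizes $F(K)$ with bias $\epsilon$* if $\|\Phi\|\le2$ always and, for any two streams,

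$$
\left|\mathbb E\langle\Phi(u),\Phi(v)\rangle-F(K(u,v))\right|\le\epsilon.\tag{3}
$$

Random features correspond to $F(\rho)=\rho$, and radial basis kernels to $F(\rho)=e^{\lambda(\rho-1)}$. Sim-hash corresponds to $\Phi\in\{\pm1\}$ and $F(\rho)=\frac2\pi\sin^{-1}\rho$. A hash with many buckets is covered by letting $\Phi$ be the indicator vector of the bucket.

Our lower bounds use (3) only on insertion-only streams of at most $D$ unit updates. Our algorithms make one pass and allow deletions, provided the final counts are nonnegative with sum at most $N$. Their features satisfy a stronger guarantee, which we call *RMS error* $\delta$:

$$
\mathbb E\big(\langle\Phi(u),\Phi(v)\rangle-K(u,v)\big)^2\le\delta^2.
$$

Since $K(u,u)=1$, this gives $\Pr(\|\Phi\|>2)\le\delta^2$. Replacing such outputs by zero enforces the norm bound and changes $\delta$ by a constant factor.

Earlier streaming work on these kernels concerns the estimation of one value. Guha, Indyk and McGregor [5] showed that the associated divergences admit small-space additive approximations but not multiplicative ones. Abdullah et al. [1] obtained sketches and embeddings when each count arrives in one piece.

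Estimation is easy even for the Hellinger kernel. Indeed,

$$
\sum_i\sqrt{\bar u_i\bar v_i}=\frac18\int_0^\infty\big(1+t-\|\bar u-t\bar v\|_1\big)\,t^{-3/2}\,dt.
$$

Restricting to $[\epsilon^2,\epsilon^{-2}]$ costs $O(\epsilon)$, and the norms on a fine grid can be estimated from $\epsilon^{-O(1)}$ Cauchy projections [8]. Theorem 1 therefore separates estimation from linearization exponentially.

Liang et al. [14] estimate linear functionals of $f(u)$ with error proportional to $\|f(u)\|_1$. Random projections would need accuracy on the scale of $\|f(u)\|_2$. Applying a nonlinearity after a projection goes back to random Fourier features [16], and Lévy processes are used systematically for sketching in [15]. Arguments over many scales are familiar from dimension reduction in $l_1$ [2, 13]. We know of no earlier superpolynomial lower bound for (3) for similarities that are easy to estimate.

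### 1.4 Paper Organization

Section 2 proves the lower bound for nonlinear transformations, and Section 3 matches it with stable projections. Section 4 treats $\alpha=1$ and all histogram kernels. Section 5 gives the explicit $\chi^2$ hash, and Section 6 concludes. The longer proofs are in the appendices.

Throughout, $\epsilon$ is sufficiently small and logarithms are natural. Constants may depend on $f,\phi,F$ and $\alpha$, but not on $D$, $N$ or $\epsilon$.

## 2 Nonlinear Transformations and the Memory Lower Bound

**Theorem 1.** *Suppose $f(a+b)\ne f(a)+f(b)$ for some positive integers $a,b$, and let $F$ be a link. There are $c,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$ and $D\ge e^{1/\sqrt\epsilon}$, every algorithm that linearizes $F(\rho_f)$ with bias $\epsilon$ satisfies*

$$
pS\ge e^{c/\sqrt\epsilon}.
$$

For example, bias $1/\log^2D$ requires $pS\ge D^c$. The proof shows that small memory forces streams of very different lengths to use nearly orthogonal features. Accuracy, however, allows the features to move by only $O(\sqrt\epsilon)$ each time the length is multiplied by four.

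### 2.1 Random Streams and Interaction Vectors

An *instance* $U$ of size $n$ consists of $3n$ independent uniform coordinates $I_{\sigma,l}\in[D]$. Here $l\le n$, and $\sigma\in\{A,B,AB\}$ is the *type*. The stream of $U$ has two parts:

- The first contains $a$ unit updates for each coordinate of type $A$ or $AB$.
- The second contains $b$ unit updates for each coordinate of type $B$ or $AB$.

Each part is sorted by coordinate, and repeated coordinates count with multiplicity. Thus $\Phi(U)$ is symmetric in the coordinates of each type.

We use only one property of the similarity. There are vectors $q_n^\sigma$ with $\sum_\sigma\|q_n^\sigma\|^2=1$ such that, for instances of sizes $n,n'$, neither having a repeated coordinate,

$$
K(U,U')=\frac1{\sqrt{nn'}}\sum_{i\in U\cap U'}\big\langle q_n^{\sigma(i)},q_{n'}^{\sigma'(i)}\big\rangle.\tag{4}
$$

Here $\sigma(i),\sigma'(i)$ are the types of $i$ in $U,U'$. For $K=\rho_f$, the vectors are $f(a),f(b),f(a+b)$ divided by a common normalizing constant. They do not depend on $n$.

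Define

$$
w_n^\sigma(\omega,i)=\mathbb E[\Phi(U)\mid\omega,\ I_{\sigma,1}=i]-\mathbb E[\Phi(U)\mid\omega],
$$

$$
Z_n=\sqrt n\,\big(w_n^{AB}-w_n^A-w_n^B\big),\qquad d_n=q_n^{AB}-q_n^A-q_n^B.
$$

All the $Z_n$ lie in one Hilbert space, whose inner product averages over $\omega$ and a uniform $i\in[D]$. We write

$$
\kappa(n,n')=\max\Big(\frac n{n'},\frac{n'}n\Big)^{1/2},\qquad
Q=\begin{cases}\sqrt{2S},&p=1,\\3pS,&p>1.\end{cases}
$$

**Lemma 1.** *Fix $\omega$. Let the two parts of a stream be determined, respectively, by independent uniform $\xi,\eta\in\{\pm1\}^n$. Then*

$$
\sum_{l=1}^n\big\|\mathbb E[\Phi\,\xi_l\eta_l]\big\|\le2Q.
$$

**Proof:** Let $\Pi$ take at most $2^s$ values, and put $\mu_l=\mathbb E[\xi_l\mid\Pi]$. Pinsker's inequality and independence of the $\xi_l$ give

$$
\sum_l\mathbb E\mu_l^2\le2\sum_lI(\xi_l;\Pi)\le2I(\xi;\Pi)\le2s\log2.
$$

For one pass, let $\Pi$ be the state after the first part. Then $\Phi$ is a function of $(\Pi,\eta)$, and $\eta$ is independent of $(\xi,\Pi)$. For suitable unit vectors $t_l$, the sum in the lemma equals

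$$
\mathbb E\Big\langle\Phi,\sum_lt_l\mu_l\eta_l\Big\rangle\le2\Big(\sum_l\mathbb E\mu_l^2\Big)^{1/2}\le2\sqrt{2S}.
$$

For $p$ passes, let $\Pi$ list the $2p$ states at the ends of the parts. It determines $\Phi$. The inputs giving a fixed $\Pi$ form a product set, so $\xi$ and $\eta$ are independent given $\Pi$. With $\nu_l=\mathbb E[\eta_l\mid\Pi]$, the sum is at most $2\sum_l\mathbb E|\mu_l\nu_l|\le8pS\log2\le6pS$. $\square$

**Lemma 2.** *For all $n,n'$, we have $|\langle Z_n,Z_{n'}\rangle|\le64Q/\kappa(n,n')$.*

**Proof:** Assume $n\ge n'$. For each $l\le n$, draw a $2\times2$ table $R_l(\pm1,\pm1)$ of independent uniform coordinates, and uniform signs $\xi_l,\eta_l$. Set

$$
I_{AB,l}=R_l(\xi_l,\eta_l),\qquad I_{A,l}=R_l(\xi_l,-\eta_l),\qquad I_{B,l}=R_l(-\xi_l,\eta_l).
$$

This is an instance of size $n$. Given the tables, its first part depends only on $\xi$ and its second only on $\eta$. Hence Lemma 1 applies conditionally on $\omega$ and the tables.

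Under the four choices of $(\xi_l,\eta_l)$, the entry $R_l(1,1)$ has type $AB$, $A$ or $B$, or is unused. Therefore

$$
\mathbb E[\Phi\,\xi_l\eta_l\mid\omega,\ R_l(1,1)=i]=\frac{Z_n(\omega,i)}{4\sqrt n}.
$$

Jensen's inequality and Lemma 1 give $\mathbb E\|Z_n(\omega,i)\|\le8Q/\sqrt n$. The same identity at size $n'$ gives $\|Z_{n'}(\omega,i)\|\le8\sqrt{n'}$ pointwise. Multiply the two bounds. $\square$

Call $n$ *admissible* if $\epsilon^{-2}\le n\le\sqrt{\epsilon D}$.

**Lemma 3.** *Assume (3) and (4).*

*(a) For admissible $n,n'$,*

$$
\big|\langle Z_n,Z_{n'}\rangle-F_1\langle d_n,d_{n'}\rangle\big|\le C\epsilon\log^2(1/\epsilon)\,\kappa(n,n').
$$

*(b) If the $q_n^\sigma$ do not depend on $n$, and $n$ and $4n$ are admissible, then $\|Z_{4n}-Z_n\|\le C\sqrt\epsilon$.*

**Proof:** See Appendix A. $\square$

### 2.2 Proof of the Lower Bound

For $K=\rho_f$, the vector $d_n=d$ is nonzero and independent of $n$. Let $n=\lceil\epsilon^{-2}\rceil$. By Lemma 3(a), $\|Z_n\|\ge2c_0$, where $c_0=\sqrt{F_1}\|d\|/4$.

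Take $J=\lfloor c_1/\sqrt\epsilon\rfloor$ with $c_1\le1/4$. Then $n,4n,\dots,4^Jn$ are admissible. If $c_1$ is small enough, Lemma 3(b) gives $\|Z_{4^Jn}-Z_n\|\le c_0$. Combining this with Lemma 2,

$$
2c_0^2\le\langle Z_n,Z_{4^Jn}\rangle\le64Q\,2^{-J}.
$$

Since $Q\le3pS$, Theorem 1 follows. $\square$

## 3 Stable Random Projections and a Matching Upper Bound

We keep both small and large projected values out of the features by using a window on the logarithmic scale. Fix $0<\alpha<2$, and let $c_\alpha|r|^{-1-\alpha}dr$ be the Lévy measure of $r_{ij}$.

Let $W$ be smooth and supported in $[0,L]$, where $L\ge1$. Assume that $W$ and its first four derivatives are bounded by $\Lambda\ge1$. For $0<\tau\le1$, define

$$
g(r)=|r|^{\alpha/2}W(\alpha\log|r|),\qquad
\Phi(u)=\sqrt{\frac{\alpha}{2c_\alpha k\tau}}\;\Big(g(\tau^{1/\alpha}x_j)\Big)_{j=1}^k.\tag{5}
$$

Write $\psi_W(z)=\int W(t)W(t+z)\,dt$, and let $u^\alpha$ denote the entrywise power.

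**Lemma 4.** *For nonnegative real vectors with $\|u\|_\alpha,\|v\|_\alpha\le2$, the features (5) approximate $K_{\psi_W}(u^\alpha,v^\alpha)$ with RMS error at most*

$$
C\Lambda^2\left(\tau L^3+\sqrt{\frac{Le^L}{k\tau^2}}\right).
$$

*Hence $k=e^L(\Lambda L/\delta)^{O(1)}$ projections give RMS error $\delta$.*

**Proof:** See Appendix B. That appendix also shows that, for count vectors, $O(\log(Nk\Lambda/\delta))$ bits per projection suffice. $\square$

Accurate features yield hash bits.

**Lemma 5.** *Suppose $|K|\le1$, $K(u,u)=1$, and $\Phi\in\mathbb R^k$ has RMS error $\delta$. Let $h(u)=\operatorname{sign}\langle\gamma,\Phi(u)\rangle$, where $\gamma$ is a standard normal vector. Then*

$$
\Pr(h(u)\ne h(v))=\tfrac1\pi\cos^{-1}K(u,v)+O(\sqrt\delta).
$$

**Proof:** Outside an event of probability $O(\delta^2)$, both squared norms lie in $[1/2,3/2]$. The cosine between the feature vectors then differs from $K(u,v)$ by at most a constant times the sum of the errors for $(u,u)$, $(v,v)$ and $(u,v)$. Apply the sim-hash formula [3, 4] and the $\frac12$-Hölder continuity of $\cos^{-1}$. $\square$

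**Theorem 2.** *Let $f(m)=m^{\alpha/2}$ with $0<\alpha<2$. From $e^{O(1/\sqrt\epsilon)}$ $\alpha$-stable projections one can compute features for $\rho_f$ with RMS error $\epsilon$. One can also compute a bit $h$ with*

$$
\left|\Pr(h(u)\ne h(v))-\tfrac1\pi\cos^{-1}\rho_f(u,v)\right|\le\epsilon.
$$

*The memory is $e^{O(1/\sqrt\epsilon)}\log N$ bits.*

**Proof:** See Appendix C. $\square$

In the notation of [12], this similarity is $\rho_\alpha^{\alpha/2}$. At $\alpha=2$, one projection gives an exact hash. At each fixed $\alpha<2$, Theorems 1 and 2 show that the rate is $e^{\Theta(1/\sqrt\epsilon)}$.

## 4 $\alpha=1$ and General Histogram Kernels

For a histogram kernel, let $M_\phi(\epsilon)$ be the infimum of the numbers $M\ge1$ for which some real continuous PD function $\psi$ satisfies

$$
|\psi(z)|\le Me^{-|z|/2},\qquad|\psi(z)-\phi(z)|\le\epsilon e^{|z|/2}\qquad\text{for all }z\in\mathbb R.\tag{6}
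$$

The first condition bounds each term of $K_\psi$ by $M\min(\bar u_i,\bar v_i)$. The second says that corresponding terms of $K_\psi$ and $K_\phi$ differ by at most $\epsilon\max(\bar u_i,\bar v_i)$. This convex problem involves neither the dimension nor any algorithm.

**Theorem 3.** *Let $K$ be a histogram kernel, given by $\phi$.*

*(a) From at most $M_\phi(\epsilon)^2\epsilon^{-C}$ Cauchy projections and the total count, one can compute features for $K$ with RMS error $C\epsilon$. The memory is at most $M_\phi(\epsilon)^2\epsilon^{-C}\log N$ bits.*

*(b) Let $F$ be a link, let $D\ge e^{3/\epsilon}$, and put $\epsilon'=C\epsilon\log^3(1/\epsilon)$. Every algorithm that linearizes $F(K)$ with bias $\epsilon$ satisfies*

$$
S\ge\frac{M_\phi(\epsilon')^2}{C\log^2(1/\epsilon)}\quad\text{if }p=1,\qquad\qquad pS\ge\frac{M_\phi(\epsilon')}{C\log(1/\epsilon)}\quad\text{in general}.
$$

**Proof:** See Appendix D. $\square$

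**Corollary 1.** *For a histogram kernel $K$, the following are equivalent:*

1. *$M_\phi(\epsilon)\le\epsilon^{-O(1)}$.*
2. *$K$ can be linearized with bias $\epsilon$ on insertion-only streams with $pS\le\operatorname{poly}(1/\epsilon,\log(DN))$.*
3. *Within the same resource bound, one can compute bits that differ with probability within $\epsilon$ of $\frac1\pi\cos^{-1}K$.*

*When they hold, $\epsilon^{-O(1)}$ Cauchy projections perform both tasks in one pass, with deletions.*

**Proof:** Condition 1 gives the algorithms by Theorem 3(a) and Lemma 5. Conversely, apply Theorem 3(b) with $D=N=\lceil e^{3/\epsilon}\rceil$. $\square$

**Lemma 6.** *Every histogram kernel has $M_\phi(\epsilon)\le e^{O(1/\sqrt\epsilon)}$. The standard kernels have the following values.*

| Kernel | Term for entries $s,t$ | $M_\phi(\epsilon)$ |
|---|---|---|
| Intersection | $\min(s,t)$ | $1$ |
| $\chi^2$ | $2st/(s+t)$ | at most $2$ |
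| Jensen–Shannon | $\frac s2\log_2\frac{s+t}s+\frac t2\log_2\frac{s+t}t$ | $O(1/\epsilon)$ |
| Hellinger | $\sqrt{st}$ | $e^{\Theta(1/\sqrt\epsilon)}$ |

**Proof:** These kernels are PD [6, 18]. For the first two, take $\psi=\phi$. For Jensen–Shannon, $|\phi(z)|\le C(1+|z|)e^{-|z|/2}$, so take $\psi(z)=\phi(z)e^{-\epsilon|z|}$.

For the general bound, fix a smooth $W_1\ge0$ supported in $[0,1]$ with $\|W_1\|_2=1$. Put $W_L(t)=L^{-1/2}W_1(t/L)$. Then $\psi_{W_L}$ is PD, vanishes outside $[-L,L]$, and satisfies

$$
0\le1-\psi_{W_L}(z)=\tfrac12\|W_L-W_L(\cdot+z)\|_2^2\le Cz^2/L^2.\tag{7}
$$

Thus $\psi=\phi\,\psi_{W_L}$ satisfies (6) with $L=C/\sqrt\epsilon$ and $M=e^{L/2}$.

Finally, let $\phi=1$. Then (6) gives $\psi(0)\ge1-\epsilon$ and $\psi(0)-\psi(1)\le3\epsilon$. As $\psi$ is PD, $\sqrt{\psi(0)-\psi(z)}$ is subadditive. Hence $\psi(J)\ge1-\epsilon-3J^2\epsilon\ge1/2$ for $J=\lfloor1/(3\sqrt\epsilon)\rfloor$, and so $M\ge e^{J/2}/2$. $\square$

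## 5 Cauchy Projections and the Chi-Square Similarity

For $\rho_{\chi^2}$ there is a simple explicit choice of features. Let $x_j,y_j$ be Cauchy projections of $\bar u,\bar v$. They are obtained by dividing the projections of the counts by the total count. With $\tau=k^{-1/3}$ and i.i.d. standard normal $\gamma_j$, define

$$
\Phi(u)=\sqrt{\frac2{k\tau}}\left(\frac{\tau x_j}{1+\tau^2x_j^2}\right)_{j=1}^k,\qquad
h(u)=\operatorname{sign}\left(\sum_{j=1}^k\frac{\gamma_jx_j}{1+\tau^2x_j^2}\right).\tag{8}
$$

**Theorem 4.** *For all nonzero nonnegative $u,v$ in any dimension, the features (8) approximate $\rho_{\chi^2}$ with RMS error at most $4k^{-1/3}$. Moreover, for an absolute constant $C$,*

$$
\left|\Pr(h(u)\ne h(v))-\tfrac1\pi\cos^{-1}\rho_{\chi^2}\right|\le Ck^{-1/3}.
$$

**Proof:** See Appendix E. $\square$

For $k=1$, the bit $h(u)$ is the sign Cauchy projection of [12], multiplied by a sign common to all vectors. Increasing $k$ removes its bias. The proof bounds the mean error of the angle between the feature vectors, so the same $k$ projections can be reused for many bits by redrawing $\gamma$.

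## 6 Conclusion

A similarity can be easy to estimate in a data stream and still be hard to linearize there. Among correlations of entrywise transformed counts, only the linear case admits polynomial memory. Among histogram kernels, the cost is governed by $M_\phi$, and Cauchy projections are optimal up to the factors in Theorem 3. The Hellinger kernel has the simplest feature map when the data are stored, yet it has the worst possible rate in a stream. The $\chi^2$ kernel needs only $O(\epsilon^{-3})$ projections.

Our lower bounds are asymptotic and count bits. They do not cover links with $F_1=0$. We have not determined the best power of $1/\epsilon$ for $\rho_{\chi^2}$, or matched Theorem 1 for transformations other than powers.

## Appendix A: Proof of Lemma 3

If $|\rho_0|\le1/2$ and $|\rho|\le1$, then $|\rho^d-\rho_0^d|\le2|\rho-\rho_0|$. Hence $|F(\rho)-F(\rho_0)|\le C|\rho-\rho_0|$.

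Each pair of instances below is built, independently of $\omega$, from $O(\sqrt{\epsilon D})$ independent uniform coordinates. These are distinct except with probability $O(\epsilon)$. Suppose the right side of (4), counting only the deliberately shared coordinates, has mean $\rho_0\in[-1/2,1/2]$ and standard deviation $O(\epsilon)$. Then (3) and $\|\Phi\|\le2$ give

$$
\mathbb E\langle\Phi(U),\Phi(U')\rangle=F(\rho_0)+O(\epsilon).\tag{9}
$$

**Part (a).** Let $n\ge n'$, and fix types $\sigma,\sigma'$ and $\theta\in[0,1/2]$. Independently for each $l\le n'$, set $I'_{\sigma',l}=I_{\sigma,l}$ with probability $\theta$. Draw all other coordinates independently. Write

$$
P(\theta)=\mathbb E\langle\Phi(U),\Phi(U')\rangle,\qquad s=\sqrt{n'/n}\;\langle q_n^\sigma,q_{n'}^{\sigma'}\rangle.
$$

The right side of (4) is $s\cdot\operatorname{Bin}(n',\theta)/n'$. By (9), $P(\theta)=F(s\theta)+O(\epsilon)$.

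For fixed $\omega$, use the Hoeffding decomposition [7]. It writes a function of independent variables as a sum of orthogonal components, one for each subset of the variables. Each component depends only on that subset and has mean zero in each of its variables.

A component of $\Phi(U)$ contributes to $P$ only if all its variables are shared, and then only against the corresponding component of $\Phi(U')$. A given set of $d$ eligible variables is shared with probability $\theta^d$. Thus $P$ is a polynomial with linear coefficient $n'\langle w_n^\sigma,w_{n'}^{\sigma'}\rangle$. By Cauchy–Schwarz, the absolute values of its coefficients sum to at most $4$.

The coefficients of $P(\theta)-F(s\theta)$ therefore have absolute sum $O(1)$. Its truncation at degree $m=\lceil\log_2(1/\epsilon)\rceil$ is still $O(\epsilon)$ on $[0,1/2]$. Markov's polynomial inequality bounds the derivative of a degree-$m$ polynomial on this interval by $4m^2$ times its maximum. At $\theta=0$ we get

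$$
\big|n'\langle w_n^\sigma,w_{n'}^{\sigma'}\rangle-F_1s\big|\le C\epsilon\log^2(1/\epsilon).
$$

Multiply by $\sqrt{n/n'}$ and sum, with signs, over the nine pairs of types.

**Part (b).** Let $U$ have size $4n$. Form $U^-$ by keeping a uniformly chosen $n$ of the $4n$ coordinates of each type. Form $U^+$ by keeping each coordinate of $U$ with probability $1/2$ and redrawing it otherwise. Put

$$
\Psi=\mathbb E[\Phi(U^-)-\Phi(U^+)\mid\omega,U].
$$

Using two copies that are independent given $U$, expand $\mathbb E\|\Psi\|^2$ into four expected inner products with signs $+,-,-,+$. The numbers of shared coordinates of each type are as follows.

| Pair | Distribution | Mean | Denominator in (4) |
|---|---|---|---|
| $U^-,U^-$ | hypergeometric | $n/4$ | $n$ |
| $U^-,U^+$ | $\operatorname{Bin}(n,1/2)$ | $n/2$ | $2n$ |
| $U^+,U^+$ | $\operatorname{Bin}(4n,1/4)$ | $n$ | $4n$ |

Shared coordinates keep their type, and $\sum_\sigma\|q^\sigma\|^2=1$. So in each case (4) has mean $1/4$ and standard deviation $O(n^{-1/2})=O(\epsilon)$. By (9), the four terms cancel up to $O(\epsilon)$, giving $\mathbb E\|\Psi\|^2\le C\epsilon$.

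The first-order component of $\Psi$ at each of the $4n$ variables of type $\sigma$ is $\frac14w_n^\sigma-\frac12w_{4n}^\sigma$. By orthogonality,

$$
\tfrac14\big\|\sqrt n\,w_n^\sigma-\sqrt{4n}\,w_{4n}^\sigma\big\|^2=4n\big\|\tfrac14w_n^\sigma-\tfrac12w_{4n}^\sigma\big\|^2\le C\epsilon.
$$

The triangle inequality over the three types completes the proof.

## Appendix B: Proof of Lemma 4

Let $X_s=\sum_i(u_i,v_i)S_i(s)$, where the $S_i$ are independent Lévy processes with $S_i(1)$ distributed as $r_{ij}$. Then $X_\tau$ has the law of $\tau^{1/\alpha}(x_j,y_j)$. With $m_i=(u_i,v_i)$, its generator is

$$
\mathcal AG(z)=c_\alpha\sum_i\int_0^\infty\big[G(z+rm_i)+G(z-rm_i)-2G(z)\big]\frac{dr}{r^{1+\alpha}}.
$$

Take $G(z)=g(z_1)g(z_2)$. It is smooth and compactly supported, and $G(0)=0$. Substituting $t=\alpha\log r$ gives

$$
\mathcal AG(0)=\frac{2c_\alpha}\alpha K_{\psi_W}(u^\alpha,v^\alpha).\tag{10}
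$$

Use the maximum norm on $\mathbb R^2$, and let $V(z)=\min(1+|z|^\alpha,e^L)$. Then

$$
V(z+z')\le2V(z)+2\min(|z'|^\alpha,e^L).
$$

Since $g$ is supported on $1\le|r|^\alpha\le e^L$, all derivatives of $G$ of order at most four are bounded by $C\Lambda^2V$.

We claim that if $H$ and its derivatives up to order two are bounded by $V$, then $|\mathcal AH|\le CLV$. Rescale $r$ so that each nonzero $m_i$ has norm one. This produces weights $|m_i|^\alpha$, whose sum is at most $8$.

- For $r\le1$, the bracket is $O(r^2V(z))$, which is integrable because $\alpha<2$.
- For $r>1$, it is $O(V(z)+\min(r^\alpha,e^L))$, and $\int_1^\infty\min(r^\alpha,e^L)r^{-1-\alpha}dr=(L+1)/\alpha$.

This proves the claim. As $\mathcal A$ commutes with derivatives, applying the claim twice gives $|\mathcal A^2G|\le C\Lambda^2L^2V$.

For $s\le1$, the stable tail bound $\Pr(|X_s|^\alpha>t)\le C/t$ gives $\mathbb EV(X_s)\le CL$. Dynkin's formula, applied twice, now yields

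$$
\big|\mathbb EG(X_\tau)-\tau\mathcal AG(0)\big|=\left|\int_0^\tau(\tau-s)\,\mathbb E\mathcal A^2G(X_s)\,ds\right|\le C\Lambda^2L^3\tau^2.
$$

Together with (10), this bounds the bias by $C\Lambda^2L^3\tau$. Since $G^2\le C\Lambda^4e^LV$, the variance is at most $C\Lambda^4Le^L/(k\tau^2)$. This proves the lemma.

**Finite precision.** In our applications, projections of a count vector are divided by its $l_\alpha$ norm, or by an estimate within a factor of two. That norm is at least $1$.

Round each $r_{ij}$ to a multiple of $\zeta$. Each normalized projection moves by $O(\zeta N)$. Since $g$ is $C\Lambda$-Lipschitz, $\Phi$ moves by $O(\Lambda\zeta N/\sqrt\tau)$. This is at most $\delta$ for a choice with $1/\zeta=\operatorname{poly}(N\Lambda L/\delta)$.

With probability $1-\delta^2$, all final projections are at most $\operatorname{poly}(Nk/\delta)$ in absolute value. We may therefore store them in units of $\zeta$, modulo an integer of $O(\log(Nk\Lambda/\delta))$ bits. After outputs of norm above $2$ are set to zero, the RMS error remains $O(\delta)$.

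## Appendix C: Proof of Theorem 2

Use the window $W_L$ from (7), with $L=\epsilon^{-1/2}$. Then $\Lambda=O(1)$ and $\psi=\psi_{W_L}\ge0$.

Suppose first that $\|u\|_\alpha=\|v\|_\alpha=1$. Put $\rho=\sum_i(u_iv_i)^{\alpha/2}$ and $\rho'=K_\psi(u^\alpha,v^\alpha)$. By (7) and the inequality $\sqrt{st}\log^2(s/t)\le4(\sqrt s-\sqrt t)^2$,

$$
0\le\rho-\rho'\le C\epsilon(1-\rho).
$$

In particular, $\rho'=1$ when $\rho=1$. Otherwise $0\le\rho'\le\rho<1$, and

$$
0\le\cos^{-1}\rho'-\cos^{-1}\rho\le\frac{\rho-\rho'}{\sqrt{1-\rho^2}}\le C\epsilon.
$$

Apply Lemma 4 with $\delta=\epsilon^2$. It approximates $\rho'$ with RMS error $\epsilon^2$ from $e^L\epsilon^{-O(1)}$ projections. The features therefore have RMS error $O(\epsilon)$ for $\rho$. Lemma 5, applied to $\rho'$, gives a hash with error $O(\epsilon)$.

It remains to normalize the input. The median estimator on $O(\delta^{-2}\log(1/\delta))$ further projections gives $\|u\|_\alpha$ within a factor $1\pm\delta$, except with probability $\delta^2$ [8, 10]. The rounding in Appendix B changes this estimate by $O(\zeta N)$.

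Divide the projections in (5) by the estimate. Since $\psi$ is Lipschitz, the inexact normalization changes $\rho'$ by $O(\delta)$. The failure event adds $O(\delta)$ to the RMS error, because outputs have norm at most $2$. Rescaling $\epsilon$ by a constant completes the proof.

## Appendix D: Proof of Theorem 3

**Upper bound.** Choose $\psi$ satisfying (6) with $M\le2M_\phi(\epsilon)$. By Hölder continuity, there is a step $\Delta=\epsilon^{O(1)}\le1$ over which $\phi$ varies by at most $\epsilon$. Put

$$
m=\left\lceil\frac2\Delta\log\frac{4M}{\epsilon\Delta}\right\rceil,\qquad L=(m+1)\Delta.
$$

Then $\sum_{|j|>m}|\psi(j\Delta)|\le\epsilon$ and $e^L\le M^2\epsilon^{-O(1)}$. By Lemma 6, $L=O(\epsilon^{-1/2})$.

Since $\psi$ is PD, the Fourier series with coefficients $\psi(j\Delta)$ is nonnegative. Hence so is its truncation plus $\epsilon$. By the Fejér–Riesz theorem, a nonnegative even trigonometric polynomial of degree $m$ is the squared modulus of a real polynomial of degree at most $m$. Thus there are real $b_0,\dots,b_m$ with

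$$
\epsilon+\sum_{|j|\le m}\psi(j\Delta)e^{\mathrm ij\theta}=\Big|\sum_{j=0}^mb_je^{\mathrm ij\theta}\Big|^2.
$$

Let $W_0=\Delta^{-1/2}\sum_jb_j\mathbf 1_{[j\Delta,(j+1)\Delta)}$. Then $\psi_{W_0}$ is linear between consecutive grid points. At every grid point it is within $\epsilon$ of $\psi$. Therefore

$$
|\psi_{W_0}(z)-\phi(z)|\le C\epsilon e^{|z|/2},\qquad\|W_0\|_2^2=\psi(0)+\epsilon\le2.
$$

Replace each indicator by a smooth function supported in the same interval, with relative $L^2$ error at most $\epsilon$. The resulting window $W$ has $\Lambda=\epsilon^{-O(1)}$ and $\|\psi_W-\psi_{W_0}\|_\infty\le C\epsilon$. Consequently,

$$
|K_{\psi_W}(\bar u,\bar v)-K_\phi(\bar u,\bar v)|\le C\epsilon\sum_i\max(\bar u_i,\bar v_i)\le2C\epsilon.
$$

Apply Lemma 4 with $\alpha=1$ and $\delta=\epsilon$. One additional counter provides the exact normalization. This proves (a).

**Lower bound.** Use the instances of Section 2.1 with $a=b=1$, so that the total count is $4n$. As $\phi$ is PD, there are unit vectors $\mathbf q(t)$ with $\langle\mathbf q(t),\mathbf q(s)\rangle=\phi(t-s)$. Then (4) holds with

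$$
q_n^A=q_n^B=\tfrac12\mathbf q(\log n),\qquad q_n^{AB}=\tfrac1{\sqrt2}\mathbf q(\log(n/2)).
$$

Thus $d_n=2^{-1/2}\mathbf q(\log(n/2))-\mathbf q(\log n)$. Let $J=\lceil2\log_2(1/\epsilon)\rceil$. For $n$ divisible by $2^J$, the following sum telescopes:

$$
\sum_{j=0}^{J-1}2^{-j/2}d_{n/2^j}=2^{-J/2}\mathbf q(\log(n/2^J))-\mathbf q(\log n).\tag{11}
$$

The first term on the right has norm at most $\epsilon$.

Let $n_1=\max(\epsilon^{-2},1/\Delta)$. For $0\le t\le1/\epsilon$, define

$$
n(t)=2^J\lceil n_1e^t\rceil,\qquad Y(t)=F_1^{-1/2}\sum_{j=0}^{J-1}2^{-j/2}Z_{n(t)/2^j}.
$$

Set $Y(t)=0$ for other $t$. All sizes here are admissible, because $D\ge e^{3/\epsilon}$. Also, $\log(n(t)/n(s))$ is within $\Delta$ of $t-s$.

The number $\kappa(n/2^j,n'/2^l)$ is within a factor $2^{|j-l|/2}$ of $\kappa(n,n')$, and

$$
\sum_{0\le j,l<J}2^{-(j+l)/2}\,2^{|j-l|/2}=\sum_{0\le j,l<J}2^{-\min(j,l)}\le4J.
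$$

For $t,s\in[0,1/\epsilon]$, Lemma 2 therefore gives

$$
|\langle Y(t),Y(s)\rangle|\le CQJ\,e^{-|t-s|/2}.
$$

Similarly, Lemma 3(a) and (11) give

$$
|\langle Y(t),Y(s)\rangle-\phi(t-s)|\le C\epsilon\log^3(1/\epsilon)\,e^{|t-s|/2}.
$$

Now define

$$
\psi(z)=\epsilon\int\langle Y(t),Y(t+z)\rangle\,dt.
$$

This is the autocorrelation of a square-integrable function, so it is real, continuous and PD. The first estimate gives $|\psi(z)|\le CQJe^{-|z|/2}$. The second shows that $\psi(z)$ is within $C\epsilon\log^3(1/\epsilon)e^{|z|/2}$ of $(1-\epsilon|z|)_+\phi(z)$. That function is in turn within $\epsilon|z|\le\epsilon e^{|z|/2}$ of $\phi(z)$.

Hence $M_\phi(\epsilon')\le CQ\log(1/\epsilon)$. Substituting the value of $Q$ proves (b).

## Appendix E: Proof of Theorem 4

Write $\rho=\rho_{\chi^2}$ and $\ell(\lambda)=\|\lambda\bar u-(1-\lambda)\bar v\|_1$. Then $|1-2\lambda|\le\ell(\lambda)\le1$, and

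$$
1-\ell(\lambda)=2\sum_i\min\big(\lambda\bar u_i,(1-\lambda)\bar v_i\big).
$$

Since $\int_0^1\min(\lambda s,(1-\lambda)t)\,d\lambda=st/(2(s+t))$,

$$
\rho=2\int_0^1(1-\ell(\lambda))\,d\lambda.\tag{12}
$$

We have $r/(1+r^2)=\int_0^\infty e^{-s}\sin(sr)\,ds$. For $s,t\ge0$, stability gives

$$
\mathbb E\sin(s\tau x_j)\sin(t\tau y_j)=\tfrac12\left(e^{-\tau\|s\bar u-t\bar v\|_1}-e^{-\tau(s+t)}\right).
$$

Integrate against $e^{-s-t}\,ds\,dt$, using the variables $s+t$ and $\lambda=s/(s+t)$. This yields

$$
\mathbb E\langle\Phi(u),\Phi(v)\rangle=\frac1\tau\int_0^1\left[\frac1{(1+\tau\ell(\lambda))^2}-\frac1{(1+\tau)^2}\right]d\lambda.\tag{13}
$$

On $[0,1]$, the derivative of $-\tau^{-1}(1+\tau\ell)^{-2}$ with respect to $\ell$ lies in $[2(1+\tau)^{-3},2]$. By (12), the mean (13) lies in $[(1+\tau)^{-3}\rho,\rho]$. So the bias is at most $3\tau$, and $\mathbb E\|\Phi(u)\|^2\le1$.

Each squared feature is at most $1/(2k\tau)$. The variance of the inner product is therefore at most $\mathbb E\|\Phi(u)\|^2/(2k\tau)\le\frac12k^{-2/3}$. This proves the RMS bound.

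For the hash, consider the three variables

$$
\|\Phi(u)\|^2,\qquad\|\Phi(v)\|^2,\qquad\|\Phi(u)-\Phi(v)\|^2.
$$

Their means equal $1$, $1$ and $2-2\rho$, respectively, up to factors in $[(1+\tau)^{-3},1]$. For the third, subtract (13) from its version with $u=v$, where $\ell(\lambda)=|1-2\lambda|$, and use the same derivative bound.

Each of these variables $T$ is a sum of $k$ independent terms in $[0,2/(k\tau)]$. Hence $\operatorname{Var}T\le2\,\mathbb ET/(k\tau)$, which implies

$$
\mathbb E\big(\sqrt T-\sqrt{\mathbb ET}\big)^2\le2k^{-2/3}.
$$

The feature vectors are almost surely nonzero. Normalizing them changes their distance by at most $\big|\|\Phi(u)\|-1\big|+\big|\|\Phi(v)\|-1\big|$. Thus the distance $\beta$ between the normalized vectors satisfies

$$
\mathbb E\big|\beta-\sqrt{2-2\rho}\big|\le Ck^{-1/3}.
$$

Their angle is $2\sin^{-1}(\beta/2)$. Because $\sqrt{2-2\rho}\le\sqrt2<2$, this angle differs from $\cos^{-1}\rho$ by at most $C|\beta-\sqrt{2-2\rho}|$. Given the projections, the two bits differ with probability equal to the angle divided by $\pi$. Taking expectations completes the proof.
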